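# Coarse Grids, Exact Trees: The Cost of Binning in Mixed Copula Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed copula trees can be learned quickly by reducing each pair of variables to a $K\times K$ table. Binning destroys the Markov property, so for fixed $K$ it is unclear whether this finds the right tree even with unlimited data. We prove that it does, for every $K\ge2$, when the edge copulas are strictly totally positive up to reflection. We then show that each ingredient is needed. No other edge interaction is safe under all reweightings, and all variables must be cut at the same quantiles. For $K\ge4$, Shannon's is the only analytic $f$-information that works. Finally, we determine what binning costs in samples. For trees on $N$ variables with edge strength at least $a$ and edge noise at least $q$, with unknown families and marginals, the minimax sample size is of order
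$$\frac{\log N}{a^2q^2}\Big(1+\frac1{Kq}\Big).$$

## 1 INTRODUCTION

A copula tree models many real-valued variables by placing a bivariate copula on each edge, possibly from a different family each time. Its structure is usually learned by the method of Chow and Liu [1968]: score every pair by its mutual information and take a maximum spanning tree. The method is justified by the data processing inequality, which says that information decreases along paths.

The HELM algorithm of Tenzer and Elidan [2014] speeds this up by reducing each pair to a *multinomial signature*, a $K\times K$ table with $K$ as small as 4. Both the family and the score of an edge are obtained by comparing this table with templates. The guarantees given for HELM concern the choice of family for one pair, and the support for its edge score is empirical.

This raises a basic question: *is the best tree for the tables the true tree?* There is good reason for doubt. If $X-Y-Z$ is a Markov chain, then $X$ and $Z$ typically remain dependent given the bin of $Y$. The data processing inequality no longer applies, and the bin of $Z$ can tell us more about $X$ than the bin of $Y$ does. When $K$ is fixed, additional data does not remove this effect.

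We show that for the families used in HELM the answer is nevertheless yes, at every resolution (Section 4). The result is delicate. It fails if we change the type of dependence, cut the variables at different quantiles, or replace mutual information by the $\chi^2$, Hellinger or $L_1$ measure of dependence (Section 5). A coarse grid does cost samples, and we determine this cost up to absolute constants (Section 6).

## 2 BACKGROUND

**Copula Trees and Signatures**

Marginals are continuous and bins are defined by quantiles, so we may take every variable to be uniform on $(0,1)$. A copula tree $T$ on $N$ variables then has density $\prod_{(i,j)\in T}c_{ij}(u_i,u_j)$. Write $[X]=\lceil KX\rceil$. The signature of a pair and its binned information are
$$\pi_{XY}[k,l]=P([X]=k,[Y]=l),\qquad I_K(X;Y)=\sum_{k,l}\pi_{XY}[k,l]\log\big(K^2\pi_{XY}[k,l]\big).$$
Reflecting a variable, $X\mapsto1-X$, leaves $I_K$ unchanged. A tree is a maximum spanning tree exactly when no non-edge outweighs an edge on the path between its endpoints. It is the unique one if all these inequalities are strict.

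**Total Positivity**

A nonnegative function or matrix $c$ is *TP2* if $c(u,v)c(u',v')\ge c(u,v')c(u',v)$ whenever $u<u'$ and $v<v'$. It is *sign-regular* if it is TP2 or becomes so when one variable is reflected. A density has either property *strictly* if it is also continuous and positive on $(0,1)^2$ and the inequalities are strict.

We use two standard facts [Karlin, 1968, Joe, 1997].

- Each $2\times2$ minor of $c*c'(u,z)=\int c(u,v)c'(v,z)\,dv$ is the integral over $v<v'$ of the product of the corresponding minors of $c$ and $c'$. Hence TP2 is preserved along paths and by binning.
- A TP2 pair is *stochastically increasing*: $p_{X|Y}(s,v)=P(X>s\mid Y=v)$ is nondecreasing in $v$, and strictly increasing in the strict case. This property is also preserved along paths.

**Example 2.1.:** The HELM library consists of the Gaussian, FGM, Frank, Gumbel, Clayton ($\theta>0$), Ali-Mikhail-Haq, arch12 and arch14 families. Their nondegenerate members other than independence are strictly sign-regular. For the first two, differentiate $\log c$. The others have density $\psi''(\psi^{-1}(u)+\psi^{-1}(v))$ up to univariate factors. Here $\psi''$ is strictly log-convex under positive dependence and strictly log-concave under negative dependence.

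## 3 RELATED WORKS

The closest result is that of Tavassolipour et al. [2018], who prove that a Gaussian tree can be learned from the signs of its variables, which is the case $K=2$. For edge correlations in $[\rho_{\min},\rho_{\max}]$ with $\rho_{\min}\le1/2$, their recovery bound asks for order $\rho_{\min}^{-2}(1-\rho_{\max})^{-2}\log N$ samples. We treat all $K$, mixed families and unknown marginals. For median splits of Gaussian trees, we lower the power of $1/(1-\rho_{\max})$ from 2 to $3/2$ and prove that this is optimal.

Nikolakakis et al. [2019] and Casanellas et al. [2021] give conditions under which the Chow-Liu method tolerates noisy observations. Section 4 shows that the required ordering of scores is automatic when the noise is quantile binning of a sign-regular tree. Hu et al. [2022] prove a spanning tree property for tail dependence coefficients in extreme value models.

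The proof of Lemma 4.2 joins two known ideas. The first is that concordance decreases along stochastically increasing chains [Fang et al., 1994]. The second is that concordance orders the mutual information of TP2 distributions [Tenzer and Elidan, 2016]. Our lower bound uses the familiar construction that moves a weak edge across a strong one, as in Bresler and Karzand [2020]. To our knowledge, the converse results of Section 5 and the trade-off of Section 6 have no earlier counterparts.

## 4 EXACT TREES AT EVERY RESOLUTION

Signatures depend continuously on the edge densities in $L_1$. The following lemma therefore lets us pass between strict and non-strict total positivity.

**Lemma 4.1.:** *Every TP2 copula density $c$ is an $L_1$ limit of strictly TP2 copula densities.*

**Proof:** Let $\gamma_\rho$ be the Gaussian copula density, with $0<\rho<1$. If $c=1$, let $\rho\to0$. Otherwise the minors of $c$ are positive on a set of positive measure, so all minors of $\gamma_\rho*c*\gamma_\rho$ are positive. This density is positive. It is continuous because $\gamma_\rho(u,\cdot)$ is bounded locally uniformly in $u$. It tends to $c$ as $\rho\to1$, by strong continuity of the Ornstein-Uhlenbeck semigroup on $L_1$. ∎

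**Lemma 4.2.:** *If $X-Y-Z$ is a chain with TP2 copula densities, then $I_K(X;Z)\le I_K(X;Y)$ for all $K\ge2$. The inequality is strict if $c_{XY}$ is strictly TP2 and $c_{YZ}$ is positive.*

**Proof:** By Lemma 4.1 we may assume that both densities are positive. Write $p=p_{X|Y}$. Since $Y$ and $Z$ have the same marginal,
$$
\begin{aligned}
\Delta(s,t)&\equiv P(X>s,Y>t)-P(X>s,Z>t)\\
&=E\big[(p(s,Y)-p(s,t))(1\{Y>t\}-1\{Z>t\})\big]\ge0,
\end{aligned}\tag{1}
$$
because the two factors never have opposite signs.

The tables $\pi=\pi_{XY}$ and $\pi'=\pi_{XZ}$ have equal margins. Summing by parts in both indices gives
$$
\begin{aligned}
I_K(X;Y)-I_K(X;Z)&=d_{KL}(\pi\|\pi')+\sum_{k,l}(\pi-\pi')[k,l]\log\pi'[k,l]\\
&=d_{KL}(\pi\|\pi')+\sum_{k,l<K}\Delta\big(\tfrac kK,\tfrac lK\big)\log\frac{\pi'[k,l]\,\pi'[k+1,l+1]}{\pi'[k,l+1]\,\pi'[k+1,l]}.
\end{aligned}
$$
Every term is nonnegative because $\pi'$ is TP2. In the strict case, the integrand in (1) is positive on the event $\{Y>t\ge Z\}$, which has positive probability. Thus $\pi\ne\pi'$ and $d_{KL}(\pi\|\pi')>0$. ∎

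**Theorem 4.3.:** *If all edge copulas of $T$ are strictly sign-regular, then for every $K\ge2$, $T$ is the unique maximum spanning tree for the weights $I_K$.*

**Proof:** Working outward from a root, reflect variables until every edge is TP2. Let $(X',X)$ be a non-edge, and let $(Y',Y)$ be an edge on its path, in this order. By symmetry we may assume $X\ne Y$. Lemma 4.2 gives $I_K(X';X)\le I_K(Y';X)<I_K(Y';Y)$. ∎

For each pair, HELM computes the empirical signature $\hat\pi$ and Spearman's $\hat\rho_s$. It picks the family that minimizes $d_{KL}(\hat\pi\|\pi(c_{\hat\rho_s}))$ and uses the score $\sum\hat\pi\log\pi(c_{\hat\rho_s})$. We take the templates $\pi(c_{\rho_s})$ to be exact and continuous in $\rho_s$, with $\hat\rho_s$ truncated to the range of each family.

**Corollary 4.4.:** *Fix $K\ge2$, and suppose that each edge copula is strictly sign-regular and belongs to a family in the library. Then, almost surely, HELM applied to ranks returns $T$ for all large sample sizes.*

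**Proof:** The score equals $\sum\hat\pi\log\hat\pi-\min d_{KL}(\hat\pi\|\pi(c_{\hat\rho_s}))$, where the minimum is over families. The first term tends to $I_K-2\log K$ for every pair. The minimum is nonnegative for every pair and tends to zero for edges. Now apply Theorem 4.3. ∎

The library need not contain the copulas of non-adjacent pairs, and the grid need not be fine enough to tell the families apart.

## 5 EACH INGREDIENT IS NEEDED

### 5.1 THE DEPENDENCE

Let $\omega$ be a continuous positive function on $(0,1)^2$. A *reweighting* of $\omega$ is a probability density $\beta_1(x)\omega(x,y)\beta_2(y)$ with $\beta_1,\beta_2\ge0$. An edge with potential $\omega$ in a tree-structured Markov random field has a law of this form, with $\beta_1,\beta_2$ determined by the rest of the model.

Take a pair with such a law, and attach a third variable to either member by a strictly sign-regular copula. We call $\omega$ *safe at resolution $K$* if the resulting tree is always a maximum spanning tree for $I_K$.

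**Theorem 5.1.:** *For each $K\ge2$, $\omega$ is safe at resolution $K$ if and only if it is sign-regular.*

**Proof:** Reweighting and increasing changes of variable preserve sign-regularity, so Lemma 4.2 gives sufficiency.

For necessity, let $\Lambda(I,J)$ be the log cross ratio of $\omega$ at the corners of the rectangle $I\times J$. Suppose first that all ratios $\omega(x',\cdot)/\omega(x,\cdot)$ and $\omega(\cdot,y')/\omega(\cdot,y)$ are monotone. Then $\Lambda$ cannot take both signs when either argument is fixed. If $\Lambda(I_1,J_1)>0>\Lambda(I_2,J_2)$, additivity gives $\Lambda(I_1,J)>0>\Lambda(I_2,J)$ for any interval $J\supseteq J_1\cup J_2$, a contradiction. So in this case $\omega$ is sign-regular.

If $\omega$ is not sign-regular, we may therefore assume that some ratio $R=\omega(x_2,\cdot)/\omega(x_1,\cdot)$ with $x_1<x_2$ is not monotone. Choose $y_1<y_2<y_3$ with $R(y_2)$ strictly above, or strictly below, both other values. By moving $y_3$ toward $y_2$, we can place $R(y_3)$ strictly between $R(y_1)$ and $R(y_2)$. Put $h_j=R(y_j)/(1+R(y_j))$, and choose a positive probability vector $\nu$ with
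$$\nu_1+\nu_2<1/K,\qquad \nu_1(h_1-h_3)+\nu_2(h_2-h_3)=0.$$

Let $\beta_1$ be the indicator of intervals of length $\eta$ around $x_1$ and $x_2$. Let $\beta_2$ be proportional to $\nu_j/(\omega(x_1,y_j)+\omega(x_2,y_j))$ on such an interval around $y_j$, and zero elsewhere. As $\eta\to0$, the copula density converges in $L_1$ to $1+g(u)b(v)$. Here $b=h_j-h_3$ on consecutive intervals of lengths $\nu_j$. The function $g$ equals $-1/(1-h_3)$ on $(0,1-h_3)$ and $1/h_3$ elsewhere.

Since $b$ integrates to zero over every bin, $I_K(X;Y)=0$ in the limit. Attach $Z$ to $Y$ by the FGM density $1+\frac12(2v-1)(2z-1)$. Then
$$c_{XZ}(u,z)=1+g(u)(2z-1)\int_0^1v\,b(v)\,dv.$$
The integral is nonzero because $b$ has mean zero and changes sign once. Also $\int_0^{1/K}g<0$. Hence $I_K(X;Z)>I_K(X;Y)$, and this persists for small $\eta>0$. ∎

### 5.2 THE GRID

The proof of Lemma 4.2 works for any set of quantile levels shared by all the variables. Equal-width binning of raw data generally gives different levels for different variables, and then the guarantee is lost.

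**Proposition 5.2.:** *Suppose $X$ and $Y$ are cut at different finite sets of quantile levels, and $Z$ is cut at least once. Then some strictly TP2 tree on $X,Y,Z$ is not a maximum spanning tree for the binned information.*

**Proof:** We may assume that some $t$ is a level of $X$ but not of $Y$. Let $s$ be a level of $Z$. Form the chain $Z-Y-X$ with
$$c_{ZY}(z,y)=1+(1\{z\le s\}-s)(1\{y\le t\}-t),$$
and with $X$ uniform on the side of $t$ that contains $Y$. Both densities are TP2.

The law of $Z$ given $Y$ depends only on $1\{Y\le t\}$. The bin of $X$ determines this indicator, whereas one bin of $Y$ straddles $t$. By strict concavity of entropy, the binned information of $(Z,X)$ exceeds that of $(Z,Y)$. Lemma 4.1 makes the example strict. ∎

### 5.3 THE SCORE

For a continuous convex function $f:[0,\infty)\to\mathbb R$, define
$$I_{f,K}(X;Y)=K^{-2}\sum_{k,l}f\big(K^2\pi_{XY}[k,l]\big).$$
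Without binning, every $f$-information obeys the data processing inequality, so any of them could be used to find the tree. Call $f$ *valid at resolution $K$* if $I_{f,K}(X;Z)\le I_{f,K}(X;Y)$ for all strictly TP2 chains $X-Y-Z$. Say that $f$ is *Shannon* on an interval if it is a linear combination of $x\log x$, $x$ and $1$ there.

Every $f$ is valid at $K=2$. In that case the signature has entries $\frac14\pm b$ with $b\ge0$, the score is nondecreasing in $b$, and $b$ decreases along the chain by (1). Larger grids behave very differently.

**Lemma 5.3.:** *Let $f$ be valid at resolution $K$. For every integer $k$ with $1\le k\le K/2-1$, $f$ is Shannon on the interval*
$$\Big(\frac{K}{2k(K-2k)},\ \frac K{2k}\Big).$$

**Proof:** By Lemma 4.1, validity extends to all TP2 chains. We build a chain whose two signatures differ only in one $2\times2$ block.

*The table.* Put $\ell=K-2k\ge2$. Fix $x\in(\frac1{2\ell},\frac12)$ and $y\in(\frac12-\frac1{4k},\frac12)$. For small $\tau>0$, consider
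$$
\begin{pmatrix}
\ell-2+2x&1-2x&0&0\\
\frac12-x+\tau&x&y&k-\frac12-y-\tau\\
\frac12-x-\tau&x&y&k-\frac12-y+\tau\\
0&0&1-2y&2y
\end{pmatrix}.
$$
The row sums are $(\ell-1,k,k,1)$ and the column sums are $(\ell-1,1,1,2k-1)$. Both lists consist of integers and add up to $K$. After division by $K$, each row and each column is therefore a union of bins.

We check the $2\times2$ minors whose antidiagonal product is positive. Those involving row 1 equal $\ell x-\frac12+O(\tau)>0$. Those involving row 4 equal $2ky-k+\frac12+O(\tau)>0$. Those in rows 2 and 3 are positive, except for the central one, which is zero.

The eight positive entries outside the central block connect all rows and columns. They can thus absorb any small change of the block while keeping the margins fixed. Replace the block by any nearby block
$$\begin{pmatrix}A&B\\A'&B'\end{pmatrix}\quad\text{with}\quad A/A'>B/B'.$$
Now every minor with positive antidiagonal product is positive.

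*The chain.* Let $e=(0,A,A',0)/(A+A')$ and $e'=(0,B,B',0)/(B+B')$. Split a thin column $\eta e$ off the right of column 2, and a thin column $\eta e'$ off the left of column 3.

For small $\eta>0$ the resulting $4\times6$ table is TP2. Among the four thick columns this follows by continuity. A minor involving a thin column either has zero antidiagonal product or lies in rows 2 and 3, where the ratios are correctly ordered.

Divide the table by $K$ and spread each entry uniformly over its rectangle. This gives a TP2 copula for $(X,Y)$. Given $Y$, let $Z$ be uniform on the column containing $Y$, with the two thin columns counted as one. This block diagonal density is also TP2.

Passing from $(X,Y)$ to $(X,Z)$ lowers $A,B'$ and raises $A',B$ by $\epsilon=\eta(e_2-e_2')/2>0$. Nothing else in the signature changes. Each of these four entries covers $k$ cells. With $F(z)=f(Kz/k)$, validity gives
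$$F(A-\epsilon)+F(A'+\epsilon)+F(B+\epsilon)+F(B'-\epsilon)\le F(A)+F(A')+F(B)+F(B').$$
Let $\eta\to0$. Since left derivatives of $F$ are at most right derivatives, we obtain
$$F'_+(A)-F'_+(A')\ge F'_+(B)-F'_+(B').$$

*The functional equation.* Put $G(s)=F'_+(\exp s)$, a nondecreasing function. For $s,s'$ near $\log x$ and $t,t'$ near $\log y$, we have shown that
$$s-s'>t-t'\ \Longrightarrow\ G(s)-G(s')\ge G(t)-G(t').$$
Exchanging primed and unprimed variables gives the same implication with both inequalities reversed.

Given a small $h$, choose $t'$ near $\log y$ such that $G$ is continuous at $t'+h$. Letting $t\to t'+h$ from both sides gives
$$G(s'+h)-G(s')=G(t'+h)-G(t')$$
for all $s'$ near $\log x$. A monotone function whose increments do not depend on the base point is affine, so $G$ is affine near $\log x$. As $x$ was arbitrary, $F$ is Shannon on $(\frac1{2\ell},\frac12)$. Rescaling gives the claim. ∎

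**Theorem 5.4.:** *Suppose either that $f$ is real-analytic on $(0,\infty)$ and valid at a single $K\ge4$, or that $f$ is valid at infinitely many $K$. Then $I_{f,K}$ is a nonnegative multiple of $I_K$ plus a constant.*

**Proof:** In the first case, apply Lemma 5.3 with $k=1$ and continue analytically. In the second, every compact subinterval of $(0,\infty)$ lies in one of the intervals of the lemma. In both cases $f$ is Shannon everywhere. Its affine part contributes a constant, and convexity makes the coefficient of $x\log x$ nonnegative. ∎

In particular, the $\chi^2$, Hellinger and Jensen-Shannon scores select a wrong tree for some strictly TP2 model at every $K\ge4$. The $L_1$ score, $f(x)=|x-1|$, does so at every $K\ge5$, since the interval for $k=1$ then contains its kink.

## 6 FINITE SAMPLE BOUNDS

We now ask how many samples a coarse grid costs. There are $M$ i.i.d. samples, and $K\ge2$ divides $M$. For each sample and variable, the learner sees only the bin $\lceil K\cdot\mathrm{rank}/M\rceil$. The case $K=M$ gives the full ranks.

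### 6.1 REGULAR TREES

Recovery requires edges that are neither too weak nor too close to deterministic. Let $a,q\in(0,1]$. Call a copula *$(a,q)$-regular* if, possibly after reflecting one variable, the following conditions hold for both orderings $(X,Y)$ of its variables.

- **(R0)** $p_{X|Y}(s,v)$ is nondecreasing in $v$.
- **(R1)** $P(X>t,Y\le t)\ge q$ for all $t\in[\frac15,\frac45]$.
- **(R2)** There is a width $w\in[q,1]$ such that, for every $s\in[\frac15,\frac45]$, the function $p_{X|Y}(s,\cdot)$ grows at rate at least $a/w$ on $[s-w,s+w]\cap[\frac15,\frac45]$.

Condition (R1) forces $q\le\frac15$. In (R2), a weak edge has a gentle slope over a wide window, and a strong edge has a steep slope over a narrow one. The conditions involve neither $K$ nor a parametric family, and they remain true when $a$ or $q$ is decreased. A tree is regular if all its edges are.

**Example 6.1.:** There is an absolute constant $c_0>0$ such that the Gaussian copula with correlation $\rho\neq0$ is $(c_0|\rho|,c_0\sigma)$-regular, where $\sigma=\sqrt{1-\rho^2}$. Indeed, for $\rho>0$,
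$$p(s,v)=\Phi\big((\rho\,\Phi^{-1}(v)-\Phi^{-1}(s))/\sigma\big).$$
Since $1-\rho\le\sigma$, the argument is bounded by an absolute constant when $s,v\in[\frac1{10},\frac9{10}]$ and $|s-v|\le\sigma$. On that set, $p$ and $(\sigma/\rho)\,\partial_vp$ are bounded below by a positive constant. This gives (R2) with $w=\sigma$. Integrating $p(t,v)$ over $v\in[t-\sigma/10,t]$ gives (R1).

### 6.2 THE UPPER BOUND

We use a binned and clipped version of Spearman's correlation. Let $\mathcal G$ be the set of multiples of $1/K$ in $[\frac14,\frac34]$, so that $K/3\le|\mathcal G|\le K$. For a variable $X$, let $x_t$ be its $tM$-th smallest sample, and define $y_t$ and $z_t$ likewise. Put
$$\psi_X[m]=\frac1K\sum_{t\in\mathcal G}\big(1\{X[m]>x_t\}-(1-t)\big),\qquad r(X,Y)=\frac1M\sum_m\psi_X[m]\psi_Y[m].$$
The statistic $r(X,Y)$ is a linear function of the empirical signature. Our estimate $\hat T$ is the maximum spanning tree for $|r|$. It does not use $a$ or $q$.

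Let $T$ be $(a,q)$-regular. Reflecting $X$ only changes the sign of $\psi_X$, and (R0)–(R2) are preserved when both variables are reflected. We may therefore assume that every edge satisfies them without reflection. For an error probability $\alpha\in(0,1)$, set
$$\kappa=1+\frac1{Kq},\qquad\epsilon=\frac q8,\qquad\lambda^2=8\log\frac{8N^3}\alpha,\qquad\|d\|^2=\frac1M\sum_md[m]^2.$$

A *comparison* consists of distinct variables $Z,Y$ and a vector $d$. This vector is either $\psi_Y$, or $\psi_Y-\psi_X$ for a third variable $X$ that $Y$ separates from $Z$.

**Lemma 6.2.:** *With probability at least $1-\alpha/2-2N^2e^{-2M\epsilon^2}$, both of the following hold.*

*(i) The empirical distribution functions of all variables, and of all pairwise minima and maxima, are uniformly within $\epsilon$ of the true ones.*

*(ii) For every comparison,*
$$\sup_z\Big|\frac1M\sum_md[m]\big(1\{Z[m]>z\}-p_{Z|Y}(z,Y[m])\big)\Big|\le\frac{\lambda\|d\|}{\sqrt M}.$$

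**Proof:** Part (i) concerns $N^2$ distribution functions. Each fails with probability at most $2e^{-2M\epsilon^2}$ [Massart, 1990].

For (ii), condition on the samples of $Y$, and on those of $X$ if it is present. Then $d$ is fixed, and the $Z[m]$ are independent with survival functions $p_{Z|Y}(\cdot,Y[m])$. Let $S$ be $M$ times the supremum. By symmetrization, $Ee^{\beta S}\le Ee^{2\beta S'}$ for $\beta>0$, where $S'$ is the largest absolute partial sum of the randomly signed $d[m]$, taken in the order of $Z[m]$. Lévy's inequality bounds the tail of $S'$ by twice that of the absolute full sum [Ledoux and Talagrand, 1991]. Hence
$$Ee^{\beta S}\le4\exp(2\beta^2M\|d\|^2).$$
Optimizing $\beta$ gives failure probability at most $4e^{-\lambda^2/8}$. There are at most $N^3$ comparisons. ∎

From now on we work on this event. In particular, $|y_t-t|\le\epsilon$ for every variable. For a comparison, define the nondecreasing function
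$$\mu(v)=\frac1K\sum_{s\in\mathcal G}p_{Z|Y}(z_s,v).$$
Write $d=K^{-1}\sum_{t\in\mathcal G}d_t$, following the definition of $\psi$. Each $d_t$ sums to zero. It is nonnegative where $Y[m]>y_t$ and nonpositive elsewhere. Part (ii) therefore gives
$$\frac1M\sum_m\psi_Z[m]d[m]\ge\Gamma-\frac{\lambda\|d\|}{\sqrt M},\tag{2}$$
where
$$\Gamma=\frac1M\sum_md[m]\mu(Y[m])=\frac1{MK}\sum_{m,t}|d_t[m]|\,\big|\mu(Y[m])-\mu(y_t)\big|\ge0.\tag{3}$$
This is a sample version of (1). The next two lemmas compare the signal $\Gamma$ with the noise $\|d\|$.

**Lemma 6.3.:** *Suppose $Z$ is adjacent to $Y$, and let $t,t'\in\mathcal G$.*

*(a) If $|v-y_t|\ge q/8$, then $|\mu(v)-\mu(y_t)|\ge aq/24$.*

*(b) If $t\le t'$, then $\mu(y_{t'})-\mu(y_t)\ge\frac a4(t'-t-2\epsilon)$.*

**Proof:** Let $w$ be the width in (R2), so that $\epsilon\le w/8$. At least $\min(|\mathcal G|,1+\lfloor Kw/2\rfloor)\ge Kw/3$ points $s\in\mathcal G$ satisfy $|s-t|\le w/2$. For these points, $|z_s-v|\le w$ whenever $|v-t|\le w/4$. Thus $\mu$ grows at rate at least $a/3$ on
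$$[t-w/4,\,t+w/4]\cap[\tfrac15,\tfrac45].$$
This interval contains $[y_t-q/8,y_t+q/8]$, which proves (a).

If $w\ge2/K$, these intervals cover $[y_t,y_{t'}]$, and (b) follows. If $w<2/K$, consecutive points $y_s$ are at least $1/K-2\epsilon>w/4$ apart. On $[y_s,y_s+w/4]$, the single term of $\mu$ indexed by $s$ grows at rate at least $a/(Kw)$. Each grid step then adds at least $a/(4K)$, which again gives (b). ∎

For $d=\psi_Y-\psi_X$, let $n[m]=\sum_t|d_t[m]|$ count the cuts on which $X[m]$ and $Y[m]$ disagree. Define
$$L=\frac1{MK}\sum_mn[m],\qquad W=\frac1{MK^2}\sum_mn[m](n[m]-1),\qquad H(Y,X)=W+qL,$$
so that $H(Y,Y)=0$.

**Lemma 6.4.:** *For $X\ne Y$ and $H=H(Y,X)$, we have $\|d\|^2\le\kappa H$ and $H\ge q^2/3$. In a comparison with $Z$ adjacent to $Y$, we also have $\Gamma\ge aH/80$.*

**Proof:** First, $\|d\|^2\le W+L/K\le\kappa H$.

Next, let $L_t$ be the fraction of samples with $d_t[m]\ne0$. Inequality (1) uses only (R0). Together with (R1) for the edge at $X$ on the path to $Y$, it shows that $X$ and $Y$ fall on opposite sides of $t$ with probability at least $2q$. By Lemma 6.2(i), the corresponding fraction of samples is at least $2q-2\epsilon$. Replacing $t$ by $x_t$ and $y_t$ changes this fraction by at most $2\epsilon$. Hence $L_t\ge q$, so $L\ge q/3$ and $H\ge q^2/3$.

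Now let $Z$ be adjacent to $Y$. The fraction of samples with $|Y[m]-y_t|<q/8$ is at most $q/4+2\epsilon\le L_t/2$. Lemma 6.3(a) and (3) give
$$\Gamma\ge aqL/48.$$

For each $m$, the levels $t$ with $d_t[m]\ne0$ are consecutive, and their points $y_t$ all lie on one side of $Y[m]$. Number them $j=0,\dots,n[m]-1$, starting from the nearest. By Lemma 6.3(b), the $j$-th satisfies $|\mu(Y[m])-\mu(y_t)|\ge\frac a4(j/K-2\epsilon)$. Summing in (3),
$$\Gamma\ge\frac{aW}8-\frac{aqL}{16}\ge\frac{aW}8-3\Gamma.$$
Thus $aW\le32\Gamma$ and $aqL\le48\Gamma$. Adding these gives the claim. ∎

**Theorem 6.5.:** *There is an absolute constant $C_1$ such that, for every $(a,q)$-regular tree, $P(\hat T\ne T)\le\alpha$ whenever*
$$M\ge C_1\,\frac{\log(N/\alpha)}{a^2q^2}\Big(1+\frac1{Kq}\Big).$$

**Proof:** Choose $C_1$ so that $M>576^2\kappa\lambda^2/(aq)^2$. The event of Lemma 6.2 then has probability at least $1-\alpha$.

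Let $(X',X)$ be a non-edge, and let $(Y',Y)$ be an edge on its path, in this order. By symmetry assume $H\equiv H(Y,X)\ge H(Y',X')$, which forces $X\ne Y$. By (2), (3) and Lemma 6.4,
$$r(Y',Y)-r(Y',X)\ge\frac{aH}{80}-\lambda\sqrt{\frac{\kappa H}M},\qquad r(Y',X)-r(X',X)\ge-\lambda\sqrt{\frac{\kappa H}M}.$$
Since $H\ge q^2/3$, the two right sides have a positive sum. Hence $r(Y',Y)>r(X',X)$.

It remains to control the sign. For $Z=Y'$ and $d=\psi_Y$, we have $\|d\|\le\frac12$ and $|d_t[m]|\ge\frac14$. For each $t$, at least half of the samples are at distance $q/8$ or more from $y_t$. Lemma 6.3(a) gives
$$r(Y',Y)\ge\frac{aq}{576}-\frac\lambda{2\sqrt M}.$$
Also $r(X',X)\ge-\lambda/(2\sqrt M)$ by (2) and (3). The sum of these bounds is positive, so $r(Y',Y)>|r(X',X)|$. This holds for every non-edge and every edge on its path, so $\hat T=T$. ∎

### 6.3 THE LOWER BOUND

The rate cannot be improved even for Gaussian trees, and even by methods that use the bins of all variables jointly. Bins defined by ranks are dependent across samples. We handle this with a symmetry that leaves every bin unchanged.

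**Theorem 6.6.:** *There is an absolute constant $c_1>0$ with the following property. Let $N\ge33$, $0<\rho_{\min}\le\frac12\le\rho_{\max}<1$ and $\sigma=\sqrt{1-\rho_{\max}^2}$. If*
$$M\le c_1\,\frac{\log N}{\rho_{\min}^2\sigma^2}\Big(1+\frac1{K\sigma}\Big),$$
*then every estimator based on the bins errs with probability at least $\frac12$ on some Gaussian tree with edge correlations in $\{\rho_{\min},\rho_{\max}\}$. For raw data, the same holds without the last factor.*

**Proof:** We work with standard normal marginals. Let $J=\lfloor(N-1)/2\rfloor\ge16$. The base tree has a hub $Z$ and $J$ arms $Z-Y_j-X_j$. The edges at the hub have correlation $\rho_{\min}$, and the outer edges have correlation $\rho_{\max}$. If $N$ is even, attach one more leaf to the hub. The $j$-th alternative replaces arm $j$ by $Z-X_j-Y_j$.

Reveal the samples of $Z$ to the learner, and let $P_0,P_1,\dots,P_J$ be the laws of its data. The arms are independent given $Z$. So $d_{KL}(P_j\|P_0)$ involves only the samples of $Z$ and the bins of $(X,Y)=(X_j,Y_j)$. The pair $(X,Y)$ has the same exchangeable law in both models.

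Call the $2(K-1)$ order statistics $x_{k/K},y_{k/K}$ *cuts*. Call sample $m$ *free* if the closed segment between $X[m]$ and $Y[m]$ contains no cut. Exchange $X[m]$ and $Y[m]$ for every free $m$. This changes neither the cuts, nor the bins, nor the set of free samples. For each possible free set it is a fixed exchange of coordinates that maps the corresponding event to itself. It therefore preserves the law of the sample.

Let $Y^*[m]$ be the value of $Y[m]$ after the exchange. We can now generate both models from the same pairs and the same bins. Draw $Z[m]$ with variance $1-\rho_{\min}^2$, with mean $\rho_{\min}X[m]$ under $P_j$ and mean $\rho_{\min}Y^*[m]$ under $P_0$. The means agree for free samples. With $D=X-Y$, convexity of the divergence gives
$$d_{KL}(P_j\|P_0)\le\tfrac23\rho_{\min}^2\sum_mE\big[D[m]^2\,1\{m\text{ is not free}\}\big].\tag{4}$$

Fix $m$ and a cut. The cut lies between two consecutive order statistics of the other $M-1$ samples of its variable, with $-\infty$ as the zeroth. This interval is independent of sample $m$, and its expected standard normal measure is $1/M$.

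The midpoint $(X[m]+Y[m])/2$ is independent of $D[m]$. Its density is at most $\sqrt2$ times the standard normal density, and in particular at most 1. Given $D[m]$, the segment therefore meets the interval with probability at most $\sqrt2/M+|D[m]|$. Since $D[m]$ is centered normal with variance at most $2\sigma^2$, a union bound over the cuts in (4) yields
$$d_{KL}(P_j\|P_0)\le C_2\,\rho_{\min}^2\sigma^2\min\{M,\ K+K\sigma M\}$$
for an absolute constant $C_2$.

If $M\ge1/\sigma$, this is at most $2C_2\rho_{\min}^2\sigma^2M\min\{1,K\sigma\}$, which is at most $\frac14\log J$ when $c_1$ is small. If $M<1/\sigma$, then (4) is directly at most $\frac13<\frac14\log J$. By Fano's inequality, the average error over the $J$ alternatives is at least
$$1-\frac{\frac14\log J+\log2}{\log J}\ge\frac12.$$
For raw data, omit the exchange. Then (4) holds without the indicator, and the same conclusion follows. ∎

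**Corollary 6.7.:** *Let $N\ge33$ and $a,q\le c_0/2$. Up to absolute constants, the threshold on $M$ for recovering every $(a,q)$-regular tree from $K$ bins with error at most $\frac14$ is*
$$\frac{\log N}{a^2q^2}\Big(1+\frac1{Kq}\Big).$$

**Proof:** The upper bound is Theorem 6.5. For the lower bound, apply Theorem 6.6 with $\rho_{\min}=a/c_0$ and $\sigma=q/c_0$. Its trees are $(a,q)$-regular by Example 6.1. ∎

For Gaussian copula trees with edge correlations of absolute value in $[\rho_{\min},\rho_{\max}]$, where $\rho_{\min}\le\frac12\le\rho_{\max}$, the two theorems give the threshold
$$\frac{\log N}{\rho_{\min}^2}\left(\frac1{1-\rho_{\max}}+\frac1{K(1-\rho_{\max})^{3/2}}\right).$$
At $K=2$ the empirical binned information is an increasing function of $|r|$. In that case the Chow-Liu method itself attains the optimal rate.

## 7 SUMMARY

We asked whether a fixed coarse grid preserves the structure of a mixed copula tree. It does for strictly sign-regular edges, so HELM's tree learner is consistent on its library at every resolution. This property characterizes sign-regular interactions, requires common quantile levels, and for $K\ge4$ singles out Shannon information among analytic $f$-informations.

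The cost of binning is a factor of order $1+1/(Kq)$ in sample size. The necessary resolution is thus set by the strongest edge rather than the weakest, and about $1/q$ bins match the rate of raw data.

Two questions remain open. We have not classified the valid scores at $K=3$. For $K>2$ we attain the optimal rate with a linear score of the signature, and we do not know whether HELM's template score attains it too.
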